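# A Critical Average Degree for Optimal Search on Super-structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of optimal Bayesian network search under a super-structure has been described empirically as $\delta^n$, where the base $\delta<2$ depends on the average degree and drops sharply when the super-structure is divided into clusters. We ask how small a base can be guaranteed when clusters may be chosen and merged with complete freedom. We allow every pure search, that is, every fixed scheme of minimizations and additions of local scores. The benefit of sparsity turns out to vanish at a finite average degree. On some super-structures of average degree below 28, every pure search needs $2^{n-o(n)}$ operations, although there are at most $n^2$ local scores and the search need only be correct for BDeu. More precisely, for every fixed bound $d\ge 28$ on the average degree, the optimal base with at most $c$ parents per vertex is $2-\Theta(1/c)$. A new algorithm gives the matching upper bound. For $d<4$, its base stays away from 2 uniformly in $c$. All bounds are unconditional.

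**Keywords:** Bayesian networks, super-structure, average degree, dynamic programming, lower bounds

## 1. Introduction

An optimal Bayesian network on $n$ vertices can be found by dynamic programming over the $2^n$ vertex subsets. To reach larger networks, Perrier et al. (2008) restricted the skeleton to a given undirected graph, the super-structure. Kojima et al. (2010) then cut the super-structure into clusters, solved each cluster for all directions of its boundary edges, and merged the results. For random super-structures of average degree 2 to 3.5, they fitted running times of the form $\delta^n$. Clustering lowered the estimated bases from 1.50–1.81 to 1.06–1.25.

These measurements suggest a question. Suppose that clusters may overlap, may be divided recursively, and may differ from one candidate network to another. Does bounded average degree then guarantee a base below 2?

There is good reason to expect so. Bounded maximal degree gives such a base (Perrier et al., 2008). For the traveling salesman problem, the corresponding result extends from maximal to average degree (Cygan and Pilipczuk, 2015). A vertex of very high degree may of course have exponentially many parent sets, so the question concerns instances with few local scores.

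In this study, we show that the answer changes at a critical average degree, which lies between 4 and 28. Below it, the average degree guarantees a base smaller than 2, independently of the bound on the number of parents. Above it, no arrangement of clusters does so, and neither does any other fixed scheme of minimizations and additions. For average degree 28 or more, we also determine how much a bound $c$ on the number of parents helps: the optimal base is $2-\Theta(1/c)$.

The main work is the lower bound. It requires almost one full bit of exponent from each vertex, while only a constant number of edges per vertex is available. With so few edges, a random cut leaves a constant fraction of the vertices on the same side as all their neighbors, and these vertices cost nothing. We compensate for them with a smaller population of vertices that cost more than one bit under such cuts. That population is protected by a still smaller one, and so on. The populations decrease geometrically, so the average degree stays bounded, and only the last one is left unprotected.

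## 2. Related Works

Let $G=(V,E)$ be a super-structure with $n$ vertices, and let $\mathcal N(v)$ be the neighborhood of $v$. Given $c\ge1$, a directed acyclic graph (DAG) on $V$ is *admissible* if $Pa(v)\subseteq\mathcal N(v)$ and $|Pa(v)|\le c$ for all $v$. We want to compute

$$\min_{N\text{ admissible}}\ \sum_{v\in V}s(v,Pa_N(v)),\tag{1}$$

where $s$ is a local score, such as the negative logarithm of BDeu with a fixed equivalent sample size. Logarithms are to base 2.

### 2.1 Constrained Optimal Search

The algorithm of Ott et al. (2004) stores one value for each subset of $V$. The constrained optimal search (COS) of Perrier et al. (2008) needs only connected subsets, and its base is below 2 when the maximal degree is bounded. Average degree does not control COS, since a star has more than $2^{n-1}$ connected subsets. A star is easily clustered, however, so this example does not settle our question.

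### 2.2 Cluster-based Search

The edge constrained optimal search (ECOS) of Kojima et al. (2010) indexes the solutions on a cluster by a tentative direction map (TDM), which orients the edges between the cluster and the rest, and by a set of ancestral constraints. Related decompositions give efficient algorithms when suitable width parameters are small (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021). These parameters can be linear in $n$ on sparse graphs.

### 2.3 Bounded Average Degree

Cygan and Pilipczuk (2015) observed that the few vertices of high degree can have only few neighbors on a tour, which restricts the subsets reached by dynamic programming. Section 4 adapts this idea to parent sets. Their selection of a degree threshold is too costly for a bound of order $1/c$. We replace it with a tail bound of the type studied by Gavinsky et al. (2015).

### 2.4 Lower Bounds for Dynamic Programming

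Our model is the tropical circuit (Jerrum and Snir, 1982; Jukna, 2015). We follow the method of Jerrum and Snir in bounding the number of solutions that can share one gate.

The closest results on sparse graphs that we know concern maximum weight independent sets. Korhonen (2021) proved a bound $2^{\Omega(w/m)}$ for treewidth $w$ and maximal degree $m$, which leaves the base undetermined. Kluk and Nederlof (2025) proved the tight bound $\Omega(2^k)$ for pathwidth $k$, using polynomially many more than $k$ vertices. We need an exponent asymptotically equal to the number of vertices, with linearly many edges.

### 2.5 Unrestricted Algorithms

Following the recent refutations of the Exponential Time Hypothesis, algebraic algorithms running in time $2^{o(n)}$ have been given for several ordering problems (Tan, 2027). Such algorithms lie outside our model. Our results concern what dynamic programming can achieve, and we do not claim that the algorithm of Section 4 is the fastest among unrestricted algorithms.

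## 3. Super-structures That Resist Clustering

We build the lower bound in stages. We first show that every correct search implicitly merges clusters under TDMs. We then count the merges needed on a class of super-structures, and finally choose a member of the class for which the count is large.

### 3.1 Pure Searches

**Definition 1 (pure search)** *A* pure search *for $(G,c)$ is a circuit whose inputs are real constants and the scores $s(v,P)$ with $P\subseteq\mathcal N(v)$ and $|P|\le c$. Every other gate takes the minimum or the sum of two earlier gates. The search is* correct *if it outputs (1) for the BDeu scores of every discrete data set. Let $L(G,c)$ be the least number of gates in a correct search, and put*

$$\delta(d,c)=\limsup_{n\to\infty}\ \max_G\ L(G,c)^{1/n},$$

*where $G$ ranges over graphs with $n$ vertices and average degree at most $d$.*

The circuit may depend on $G$ in any way, so finding good clusters is free. The algorithm of Ott et al. and COS are pure searches. So is the scheme underlying ECOS, in which all TDMs and nested ancestral constraint sets are tabulated and compatible entries are added. Pruning that depends on the data is not covered.

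**Definition 2 (derivation and term)** *A* derivation *is a tree obtained by unfolding the circuit from its output, keeping both inputs of each addition and one input of each minimization. Its* term *is the multiset of pairs $(v,P)$ whose scores appear at its leaves. For a multiset $\tau$ of pairs and a nonempty set $Q\subseteq V$, let $m_Q(\tau)$ be the number of pairs $(v,P)$ in $\tau$ with $v\in Q\subseteq P\cup\{v\}$.*

The output is the minimum, over all derivations, of the sum of the leaves. We identify a network with the set of its pairs $(v,Pa(v))$. For a DAG, the numbers $m_Q$ form its characteristic imset (Studený et al., 2010).

BDeu scores satisfy linear relations, so a term of a correct search need not be a DAG. The next lemma gives the control that we need. It is proved in Appendix A.

**Lemma 1** *Let $\mathcal Q$ be a family of subsets of $V$ of size at least two, and suppose that an admissible network $N$ has $m_Q(N)=1$ for all $Q\in\mathcal Q$. Call $\tau$* tight *if $m_Q(\tau)=1$ for all $Q\in\mathcal Q$ and all singletons $Q$. Then every correct search has the following properties.*

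1. *Some derivation has a tight term.*
2. *If the terms of two derivations have the same multiset sum as two tight terms, then both are tight.*

### 3.2 Switchboards

**Definition 3 (switchboard)** *A* switchboard *has a linearly ordered set $H$ of* hubs, *a set $W$ of* switches, *and one pendant vertex attached to each hub. A switch $v$ is joined to three sets of hubs $R_1(v),R_2(v),R_3(v)$. Each set is empty or has at least two elements, and all hubs of $R_i(v)$ precede all hubs of $R_j(v)$ when $i<j$. There are no other edges.*

*For $z\in\{0,1,2,3\}^W$, the network $N_z$ directs each pendant vertex to its hub. The hubs of $R_i(v)$ are parents of $v$ if $i\le z_v$, and children of $v$ otherwise.*

Each $N_z$ is acyclic: put the pendant vertices first, and insert each switch into the order of the hubs between its parents and its children. A switch is a bit that is set once and observed at three times. It can therefore carry more than one bit of information, as in the write-once memories of Rivest and Shamir (1982).

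Until the end of Section 3.3, fix a switchboard of maximal degree at most $c$ and a correct search for it. Every $N_z$ is then admissible. A term is tight for $\mathcal Q=E$ exactly when it has one pair for each vertex and uses each edge in exactly one direction. We call such a term an *orientation*.

**Lemma 2** *For each $z$, there is a derivation whose term is an orientation agreeing with $N_z$ on all edges between hubs and switches.*

**Proof** Let $\mathcal Q$ consist of the edges and the sets $Pa(v)\cup\{v\}$ of $N_z$ with $|Pa(v)|\ge2$. Lemma 1 gives a tight term, which is an orientation. For each set $Q=Pa(v)\cup\{v\}$ of the second kind, some vertex of $Q$ has all the others as parents in this orientation. A switchboard is bipartite, so that vertex must be $v$. Finally, the head of every arc of $N_z$ between a hub and a switch has at least two parents. For a hub, one of them is its pendant vertex. For a switch, this holds because no $R_i(v)$ is a singleton. ■

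Fix one such derivation for each $z$. We select a gate in it by a rule similar to following a haven (Seymour and Thomas, 1993).

**Definition 4 (dominance and balance)** *A* dominance rule *declares some subsets of $H$ to be* dominant, *in such a way that $H$ is dominant, no set of size at most one is dominant, and any two dominant sets intersect. A coloring $\chi:H\to\{1,2,3\}$ is* balanced *if none of its color classes is dominant.*

Fix a dominance rule. The *cluster* of a node in the derivation for $z$ is the set of vertices whose pairs occur below that node. Select a deepest node whose cluster meets $H$ in a dominant set. Such a node exists because the root qualifies. It is neither a leaf nor a minimization, so it is an addition.

Let $S_1,S_2$ be the clusters of its two inputs, and let $S_3=V\setminus(S_1\cup S_2)$. The partition $(S_1,S_2,S_3)$ induces a balanced coloring of $H$. Indeed, the first two classes are not dominant by the choice of the node, and the third is disjoint from a dominant set.

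The *signature* of $z$ is this partition together with its TDM, that is, the directions that the term gives to the edges between different parts.

**Lemma 3** *If the same gate is selected for $z$ and $z'$, then they have the same signature.*

**Proof** Write the two terms as $\tau_1+\tau_2+\tau_3$ and $\tau_1'+\tau_2'+\tau_3'$, according to the two inputs of the selected node and the rest of the derivation. Exchanging the subtrees at the first input gives derivations with terms $\tau_1'+\tau_2+\tau_3$ and $\tau_1+\tau_2'+\tau_3'$. Both are orientations, by Lemma 1 with $\mathcal Q=E$.

Since $m_Q$ is additive, $m_Q(\tau_1)=m_Q(\tau_1')$ whenever $Q$ is a singleton or an edge. The singletons determine $S_1$. An edge $e$ with exactly one end in $S_1$ points into $S_1$ if and only if $m_e(\tau_1)=1$. The same argument applies to the second input, and every edge between different parts leaves $S_1$ or $S_2$. ■

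### 3.3 Counting Signatures

For a switch $v$ and a coloring $\chi$, we define four indicators, regarding the empty set as monochromatic:

- $\phi_v=1$ if $R_1(v)\cup R_2(v)$ is monochromatic;
- $\phi'_v=1$ if $R_2(v)\cup R_3(v)$ is monochromatic;
- $\sigma_v=1$ if $R_1(v)$ is not monochromatic;
- $\sigma'_v=1$ if $R_3(v)$ is not monochromatic.

Put

$$\rho_v(\chi)=1+\frac{\phi_v+\phi'_v}{2}-\frac{\sigma_v+\sigma'_v}{8},\qquad Z=\sum_{\chi\text{ balanced}}\ \prod_{v\in W}\rho_v(\chi).$$

Note that $3/4\le\rho_v\le2$. The $\phi$ terms measure what a search saves relative to one bit per switch, and the $\sigma$ terms measure what it pays in addition.

**Lemma 4** *The search has at least $2^{|W|}/Z$ addition gates.*

**Proof** For a color $\gamma$ and $y\in\{0,1,2,3\}$, consider the set of all $y'\in\{0,1,2,3\}$ such that every $R_i(v)$ with $\min(y,y')<i\le\max(y,y')$ is entirely colored $\gamma$. This is an interval containing $y$. Let $\ell_v(\chi,y)$ be its largest size over the three colors. We claim that

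$$\sum_{y=0}^3\ell_v(\chi,y)\le8\rho_v(\chi).\tag{2}$$

The interval can contain $\{0,1,2\}$ only if $\phi_v=1$, and $\{1,2,3\}$ only if $\phi'_v=1$. Moreover, $\sigma_v=1$ implies $\ell_v(\chi,0)=1$, and $\sigma'_v=1$ implies $\ell_v(\chi,3)=1$. There are three cases.

- If $\phi_v=\phi'_v=0$, the sum is at most $8-\sigma_v-\sigma'_v=8\rho_v$.
- If $\phi_v=1$ and $\phi'_v=0$, the sum is at most $11-\sigma'_v$, while $8\rho_v=12-\sigma'_v$. The reverse case is symmetric.
- If $\phi_v=\phi'_v=1$, the sum is at most $16=8\rho_v$.

Now suppose that $z'$ has the same signature as $z$, and let $\chi$ be the induced coloring. Every edge at a switch $v$ on which $N_z$ and $N_{z'}$ differ lies inside the part containing $v$. Given $z$, there are therefore at most $\prod_v\ell_v(\chi,z_v)$ choices of $z'$. By (2), the number of ordered pairs $(z,z')$ with equal signatures is at most

$$\sum_z\ \sum_{\chi\text{ balanced}}\ \prod_v\ell_v(\chi,z_v)\le8^{|W|}Z.$$

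If there are $M$ signatures, the Cauchy–Schwarz inequality gives at least $16^{|W|}/M$ such pairs. Hence $M\ge2^{|W|}/Z$, and Lemma 3 completes the proof. ■

### 3.4 Nested Levels

We now choose the sets $R_i(v)$ so that $Z$ is small. Let $q\ge1$ and $r\ge2$ be integers. For $1\le j\le r$, level $j$ has two groups $A_j,B_j$ of $h_j=25^{r-j}$ hubs each, and $w_j=qh_j$ switches. The groups are ordered as

$$A_1<A_2<\dots<A_r<B_r<\dots<B_2<B_1,$$

with an arbitrary order inside each group. A switch of level $j$ draws its hubs uniformly and with replacement, as follows. All draws are independent.

| Set | Level $j=1$ | Level $j\ge2$ |
|---|---|---|
| $R_1$ | empty | 20 from $A_{j-1}$ and 4 from $A_1$ |
| $R_2$ | 6 from $A_1$ and 6 from $B_1$ | 6 from $A_j$ and 6 from $B_j$ |
| $R_3$ | empty | 20 from $B_{j-1}$ and 4 from $B_1$ |

Accidental singletons and hubs of excessive degree are treated in Section 3.5.

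For $S\subseteq H$, let $\mu_j(S)$ be the fraction of $A_j\cup B_j$ that lies in $S$. We declare $S$ dominant if, for some $j$,

$$\mu_j(S)>3/5\quad\text{and}\quad\mu_i(S)\ge2/5\ \text{ for all }i<j.$$

The set $H$ is dominant, and a set of size at most one is not, because $h_1\ge25$. Two dominant sets intersect at the smaller of their two witnessing levels. This is therefore a dominance rule, and it does not depend on the draws.

**Lemma 5** *For every balanced coloring $\chi$, we have $\mathbb E\prod_{v\in W}\rho_v(\chi)\le e^q$.*

**Proof** Let $\phi_j,\phi'_j,\sigma_j,\sigma'_j$ be the expectations of the four indicators for a switch of level $j$. By independence and $1+x\le e^x$, it suffices to prove

$$\sum_{j=1}^r w_j\left(\frac{\phi_j+\phi'_j}{2}-\frac{\sigma_j+\sigma'_j}{8}\right)\le q.\tag{3}$$

We write $\mu_j(\gamma)$ for the value of $\mu_j$ on the class of color $\gamma$. Balance means that

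$$\mu_i(\gamma)\ge2/5\text{ for all }i<j\quad\Longrightarrow\quad\mu_j(\gamma)\le3/5.\tag{4}$$

Let $\alpha$ be a most frequent color in $A_1$, and $\beta$ a most frequent color in $B_1$. Let $x_j$ be the fraction of $A_j$ not colored $\alpha$, and $y_j$ the fraction of $B_j$ not colored $\beta$. Let $t$ be the first level with $\max(x_t,y_t)>1/5$, and put $t=r$ if there is none.

*Levels before $t$.* If $t>1$, then $\alpha\ne\beta$, since otherwise $\mu_1(\alpha)\ge4/5$ would contradict (4). A monochromatic $R_2$ must then avoid $\alpha$ or avoid $\beta$. Hence, for $i<t$,

$$\phi_i,\phi'_i\le x_i^6+y_i^6\le(x_i+y_i)/5^5.$$

Looking at two of the draws from $A_i$ gives $\sigma_{i+1}\ge2x_i(1-x_i)\ge x_i$. Similarly, $\sigma'_{i+1}\ge y_i$. Since $w_i=25w_{i+1}$, we obtain

$$w_i\frac{\phi_i+\phi'_i}{2}\le w_{i+1}\frac{\sigma_{i+1}+\sigma'_{i+1}}{8}.$$

Thus levels $1,\dots,t$ together contribute at most $w_t(\phi_t+\phi'_t)/2$ to (3). If $t=r$, this is at most $w_r=q$, and we are done. From now on, assume that $t<r$ and, by symmetry, that $x_t>1/5$.

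*Level $t$.* By the inequality of arithmetic and geometric means, a set $R_2$ of level $j$ is entirely colored $\gamma$ with probability at most $\mu_j(\gamma)^{12}$. The three numbers $\mu_1(\gamma)$ sum to one and are at most $3/5$. Convexity gives

$$\phi_1,\phi'_1\le(3/5)^{12}+(2/5)^{12}<0.0022.$$

Next, let $j\ge2$ be any level such that $x_i\le1/5$ for all $i<j$. Then $\mu_i(\alpha)\ge2/5$ for $i<j$, so $\mu_j(\alpha)\le3/5$ by (4). If $R_1\cup R_2$ is monochromatic, either $R_2$ is entirely colored $\alpha$ or the 20 draws from $A_{j-1}$ all avoid $\alpha$. Therefore

$$\phi_j\le(3/5)^{12}+5^{-20}<0.0022.\tag{5}$$

The same bound holds for $\phi'_j$ if $y_i\le1/5$ for all $i<j$. In particular, $\phi_t,\phi'_t<0.0022$ whatever the value of $t$.

*Level $t+1$.* At this level, $R_1$ is monochromatic with probability less than $0.014$. To see this, first let $t=1$. All 24 draws come from $A_1$, where every color has frequency below $4/5$, so the probability is at most $(4/5)^{23}$. If $t>1$, either the 20 draws from $A_t$ all have color $\alpha$, or the 4 draws from $A_1$ all avoid it. The probability is then at most $(4/5)^{20}+5^{-4}<0.014$. Hence

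$$\phi_{t+1}<0.014,\qquad\sigma_{t+1}>0.986.$$

We also have $\phi'_{t+1}<0.014$. This follows from the same argument if $y_t>1/5$, and from the counterpart of (5) if $y_t\le1/5$.

*Remaining levels.* Each level $j>t+1$ contributes at most $w_j$, and these numbers sum to at most $w_{t+1}/24$. The left side of (3) is therefore at most

$$w_{t+1}\left(25\cdot0.0022+0.014-\frac{0.986}{8}+\frac1{24}\right)<0.\qquad■$$

### 3.5 Resulting Super-structure

**Theorem 1** *For every $c>126$ and infinitely many $n$, there is a super-structure $G$ with $n$ vertices, average degree below 28 and maximal degree at most $c$ such that*

$$L(G,c)\ge2^{(1-126/c)n}.$$

*There is also an infinite family of super-structures of average degree below 28 that have at most $n^2$ local scores, with no restriction on the number of parents, and require $2^{n-O(n/\log n)}$ gates.*

**Proof** Put $q=\lfloor(c-1)/14\rfloor\ge9$, and take any $r$ with $h_1\ge2q$. Let $h=\sum_jh_j$. The construction has $qh$ switches, $2h$ hubs and $2h$ pendant vertices, so $n=(q+4)h$. At most $1/25$ of the switches lie outside level 1. The number of edges is thus at most

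$$(12+48/25)\,qh+2h<14n.$$

The number of switches adjacent to a given hub is a sum of independent indicators, with mean at most $q(6+20/25+4/24)<7q$. Call a switch *bad* if one of its hubs is adjacent to at least $14q$ other switches, or if its set $R_1$ or $R_3$ is a singleton. A switch has at most 60 hubs, and a singleton requires four draws from $A_1$ or $B_1$ to coincide. By the Chernoff bound, a switch is bad with probability at most

$$60e^{-7q/3}+2h_1^{-3}\le\frac1{2q}.$$

The expected number of bad switches is therefore at most $h/2$.

Delete all edges at bad switches. The result is a switchboard of maximal degree at most $\max(60,14q+1)\le c$. Let $Z$ and $Z'$ be the sums of Section 3.3 before and after the deletion. Since $3/4\le\rho_v\le2$, each bad switch increases the sum by a factor less than 4. Lemma 5 gives $\mathbb EZ\le3^{2h}e^q$, so Jensen's inequality and $q\le h/2$ yield

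$$\mathbb E\log Z'\le2h\log3+q\log e+h<5h.$$

Choose an outcome with $\log Z'<5h$. Lemma 4 and $q+4\ge c/14$ give

$$\log L(G,c)\ge(q-5)h=\left(1-\frac9{q+4}\right)n\ge\left(1-\frac{126}c\right)n.$$

For the second statement, take $c=r$ and let $r$ grow. Then $c=\Theta(\log n)$, and the number of local scores is at most $n2^c\le n^2$. The parent bound is vacuous because the maximal degree is at most $c$. ■

## 4. Deferred Optimal Search

We now show that the term of order $1/c$ in Theorem 1 cannot be removed, and that the constant 28 cannot be replaced by any number below 4.

### 4.1 Algorithm

Let $I$ be an independent set of $G$. We postpone the placement of a vertex of $I$ until it is needed as a parent or all its neighbors have been placed. Define

$$\mathrm{cl}(X)=X\cup\{v\in I:\mathcal N(v)\subseteq X\},$$

and let $F_s(v,X)$ be the least score $s(v,P)$ with $P\subseteq X\cap\mathcal N(v)$ and $|P|\le c$.

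**Algorithm 1:** DeferredOptimalSearch
**Input:** Super-structure $G$, parent bound $c$, independent set $I$ and scores $s$
**Output:** The optimal score (1)

1. Mark $X_0=\mathrm{cl}(\emptyset)$ as reached, and set $\hat s(X_0)=\sum_{v\in X_0}s(v,\emptyset)$.
2. Process the reached sets $X$ in order of increasing size. For every $u\in V\setminus(I\cup X)$ and every $P\subseteq\mathcal N(u)\cap(X\cup I)$ with $|P|\le c$, do:

   (a) Put $Y=X\cup P\cup\{u\}$, and mark $X'=\mathrm{cl}(Y)$ as reached.

   (b) Set $\hat s(X')$ to the minimum of its previous value, if any, and
   $$\hat s(X)+\sum_{v\in P\setminus X}F_s(v,X)+s(u,P)+\sum_{v\in X'\setminus Y}F_s(v,Y).$$
3. Return $\hat s(V)$.

**Theorem 2** *Algorithm 1 is a pure search that computes (1) for arbitrary real scores. For fixed $c$, it takes $n^{c+O(1)}$ operations per reached set.*

**Proof** The reached sets do not depend on the scores, so the search is pure. The operation count follows by enumerating $u$ and $P$, with $F_s$ computed once for each $X$ and each full neighborhood. The latter suffices for the last sum, where $\mathcal N(v)\subseteq Y$.

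A step appends $P\setminus X$, then $u$, then $X'\setminus Y$, and each new vertex takes its parents among earlier vertices. Every value offered for $\hat s(X')$ is therefore the score of an admissible network on $X'$.

Conversely, let $N$ be admissible. Take the vertices $u\notin I$ in a topological order of $N$, and choose $P=Pa_N(u)$ each time. These steps are allowed and end at $V$. A vertex $v\in P\setminus X$ belongs to $I$, so its parents in $N$ lie outside $I$. They precede $u$, and hence belong to $X$. A vertex added by $\mathrm{cl}$ has all its neighbors available. Every vertex thus contributes at most its score in $N$. ■

Every reached set $X$ has the following two properties.

- **(R1)** No $v\in I\setminus X$ has $\mathcal N(v)\subseteq X$.
- **(R2)** Each $v\in I\cap X$ with $\mathcal N(v)\not\subseteq X$ can be assigned to a neighbor in $X$, so that no vertex is assigned more than $c$ of them.

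The first holds because $I$ is independent, so that $\mathrm{cl}$ is idempotent. For the second, fix a sequence of steps reaching $X$, and assign $v$ to the vertex $u$ whose parent set introduced it.

### 4.2 Complexity

We use the inequality of Finner (1992). If nonnegative functions $f_i$ depend on independent random variables, and each variable occurs in at most $\Delta$ of the functions, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^\Delta)^{1/\Delta}$.

**Lemma 6** *Let $\Delta\ge1$ be an integer, let $U$ be the set of vertices of degree greater than $\Delta$, and let $I\subseteq V\setminus U$ be independent. Let $X$ be a uniformly random subset of $V$. For each $v\in I$, let $\mathcal E_v$ be an event determined by $X\cap(\mathcal N(v)\cup\{v\})$ that has probability at least $p$ given any value of $X\cap U$. Then the number of sets $X$ satisfying at most $p|I|/2$ of these events is at most*

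$$2^n\exp\left(-\frac{p|I|}{8\Delta}\right).$$

**Proof** Condition on $X\cap U$. Each remaining vertex affects at most $\Delta$ events. Let $J$ be the number of events that hold. Finner's inequality with $f_v=\exp(-\mathbf 1_{\mathcal E_v}/\Delta)$ gives

$$\mathbb Ee^{-J/\Delta}\le\exp\bigl(-(1-1/e)\,p|I|/\Delta\bigr).$$

The claim follows from Markov's inequality, since $1-1/e-1/2>1/8$. ■

**Theorem 3** *Let $G$ have average degree at most $d$, where $d\ge1$. For each of the following bounds, a set $I$ achieving it can be found in polynomial time.*

1. *Algorithm 1 reaches at most $2^{(1-\varepsilon_d/c)n}$ sets, where $\varepsilon_d=2^{-O(d)}$.*
2. *If $d<4$, it reaches at most $2^{(1-\eta_d)n}$ sets, where $\eta_d>0$ does not depend on $c$.*

**Proof** For the first bound, put $k=\lfloor2d\rfloor$ and $p=2^{-k-1}$. At least $n/2$ vertices have degree at most $k$. Among them, greedily choose an independent set with $|I|\ge n/(2k+2)$. Take $\Delta=\lceil4cd(k+1)/p\rceil\ge k$. Since $|U|\le dn/\Delta$, we have $c|U|\le p|I|/2$. Let $\mathcal E_v$ be the event

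$$\bigl[v\notin X,\ \mathcal N(v)\subseteq X\bigr]\quad\text{or}\quad\bigl[v\in X,\ \mathcal N(v)\not\subseteq X,\ \mathcal N(v)\cap X\subseteq U\bigr].$$

If $v$ has a neighbor outside $U$, the second alternative has conditional probability at least $p$. Otherwise, $\mathcal E_v$ has conditional probability $1/2$. By (R1) and (R2), a reached set satisfies at most $c|U|$ of the events. Lemma 6 gives the bound with $\varepsilon_d=p^2/(80d(k+1)^2)$.

For the second bound, put $\theta=1-d/4$, $\Delta=\lceil8/\theta\rceil$ and $p=2^{-\Delta-1}$. Then $|U|\le4n/\Delta\le\theta n/2$. At most $|E|/2\le(1-\theta)n$ vertices outside $U$ have two or more neighbors in $U$. Hence at least $\theta n/2$ vertices outside $U$ have at most one such neighbor. Among them, choose an independent set with $|I|\ge\theta n/(2\Delta+2)$. Let $\mathcal E_v$ be the event

$$\bigl[v\notin X,\ \mathcal N(v)\subseteq X\bigr]\quad\text{or}\quad\bigl[v\in X,\ \mathcal N(v)\ne\emptyset,\ \mathcal N(v)\cap X=\emptyset\bigr].$$

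If $v$ has a neighbor in $U\setminus X$, the second alternative has conditional probability at least $p$. Otherwise, the first one does. By (R1) and (R2), a reached set satisfies none of the events. Lemma 6 gives the bound with $\eta_d=p\theta/(16\Delta(\Delta+1))$. ■

Theorems 1, 2 and 3 together answer our question.

**Corollary 1** *For all $d\ge28$ and $c\ge1$,*

$$2^{1-126/c}\le\delta(d,c)\le2^{1-\varepsilon_d/c}.$$

*Thus $\delta(d,c)=2-\Theta(1/c)$ for each fixed $d\ge28$. The critical average degree $d^*=\inf\{d:\sup_c\delta(d,c)=2\}$ satisfies $4\le d^*\le28$.*

## 5. Discussion and Conclusion

We have shown that, beyond a finite average degree, sparsity alone guarantees no exponential saving to any pure search. For $d\ge28$, the saving that remains is of order $1/c$ in the exponent. The same holds if $c$ bounds the maximal degree, since the graphs of Theorem 1 obey that stronger restriction. Our bounds concern the worst super-structure, so they do not conflict with the averages measured by Kojima et al. (2010). All the average degrees reported in their experiments are below 4, where Theorem 3 gives a saving independent of $c$.

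The lower bound counts only clusters and TDMs. Ancestral constraints, which cause the factorial term in the analysis of ECOS, play no part in it. A more economical treatment of acyclicity within a pure search therefore cannot remove the obstacle.

We have not determined $d^*$, and the constants of Section 3.4 were chosen for ease of verification. The lower bound also leaves open the power of data-dependent pruning. Finally, the data sets of Appendix A use variables with $2^{O(c)}$ states, so searches that are correct only for binary data are not covered.

## Appendix A.

We prove Lemma 1. The use of parities to give prescribed weights to vertex sets is a known device (see Srebro, 2003).

Choose positive integers $a_v$ for $v\in V$ and $b_Q$ for $Q\in\mathcal Q$. Give each vertex $v$ its own $a_v$ uniform bits. For each $Q\in\mathcal Q$, draw $b_Q$ uniform vectors of even parity in $\{0,1\}^Q$, and give each $v\in Q$ its coordinates of these vectors. All draws are independent. The variable $v$ is the tuple of bits that it receives.

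A coordinate of a parity vector is determined by all the other coordinates, and is independent of any proper subset of them. The conditional entropy of $v$ given $P$ is therefore

$$\mathrm{Ent}(v\mid P)=a_v+\sum_{Q\ni v}b_Q-\sum_{Q:\ v\in Q\subseteq P\cup\{v\}}b_Q,$$

where $Q$ ranges over $\mathcal Q$. Summing over the pairs of a term $\tau$ gives the linear form

$$\lambda_\tau(a,b)=\sum_vm_{\{v\}}(\tau)\Bigl(a_v+\sum_{Q\ni v}b_Q\Bigr)-\sum_Qm_Q(\tau)\,b_Q.$$

Comparing first the coefficients of $a$ and then those of $b$, we see that $\lambda_\tau=\lambda_N$ identically if and only if $\tau$ is tight. Every DAG has $m_{\{v\}}=1$, and it has $m_Q\le1$ because two vertices cannot be parents of each other. Hence $N$ minimizes $\lambda$ among admissible networks.

Form a data set that lists each of the $M$ equally likely outcomes $K$ times. By Stirling's formula, its BDeu scores satisfy

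$$s(v,P)=KM\cdot\mathrm{Ent}(v\mid P)+O(\log K)\qquad(K\to\infty).$$

The search is correct for every $K$, and it has finitely many derivations. Dividing its output by $KM$ and taking the limit removes the constants of the circuit. We obtain

$$\min_\tau\lambda_\tau(a,b)=\lambda_N(a,b)\tag{6}$$

at every positive integer point $(a,b)$, where $\tau$ ranges over the terms of derivations.

Each linear form $\lambda_\tau-\lambda_N$ is thus nonnegative at all these points. If it vanishes at $(2,\dots,2)$, then changing one coordinate by $+1$ and by $-1$ shows that each of its coefficients is zero. Consequently, the term of a derivation is tight exactly when it attains the minimum (6) at $(2,\dots,2)$.

Some term attains this minimum, which proves the first claim. Two terms with the same sum as two tight terms have values adding up to twice the minimum. Both therefore attain it, which proves the second claim. ■

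Only the leading term of the score was used, so Theorem 1 also holds for BIC.
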